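# Win or Learn Fast Without Knowing the Game: Convergence of WoLF-PHC and a Sharp Threshold for $n$ Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bowling and Veloso proved that the "Win or Learn Fast" (WoLF) learning rate makes gradient ascent converge in two-player, two-action games. Their theorem needs infinitesimal steps, and each player must know its payoffs, the other's mixed strategy, and an equilibrium. Their practical algorithm, WoLF-PHC, needs none of this, but its convergence was supported only by experiments. We prove that, with suitable step-size schedules, it converges almost surely in two-player, two-action general-sum games for every ratio of learning rates above one. For $n$-player matching pennies we identify the critical ratio as $n-1$: the algorithm converges above it and can fail below it. With one modification, every ratio above $n-1$ suffices in all regular cyclic $n$-player games. The two-player result extends to generic finite-horizon stochastic games and, when one player is slow enough, to nondegenerate $2\times m$ games.

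*Key words:* Multiagent learning, variable learning rate, policy hill-climbing, Nash equilibrium

## 1 Introduction

An agent that learns among other learners changes the problem they face, and they change its problem in return. Even in very small games this feedback can keep every policy oscillating. Bowling and Veloso [1] proposed a simple remedy, the WoLF principle: take large steps when doing worse than a benchmark policy, and small steps otherwise.

Their theory and their experiments concern different algorithms. The theorem is about WoLF-IGA, whose benchmark is a known equilibrium. The experiments use WoLF-PHC, whose benchmark is the player's own average policy and whose only feedback is sampled reward. The average is meant to approximate an equilibrium, but it is produced by the same oscillation that it is supposed to damp. To our knowledge, convergence of WoLF-PHC has not been proved even for matching pennies.

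In this article we prove it, and then go beyond two players.

- In two-player, two-action games, the condition $\ell_{\max}>\ell_{\min}$ of [1] still suffices with finite steps, sampled rewards, and no knowledge of the game (Theorem 2).
- For $n$ players arranged in a cycle, the condition becomes $\ell_{\max}>(n-1)\ell_{\min}$ (Theorem 3). The unmodified algorithm covers matching pennies and nearby cyclic games. A variant covers all regular cyclic games. The factor $n-1$ cannot be lowered (Theorem 4).
- The two-player result extends to more actions and more states (Corollaries 1 and 2).

Section 2 gives the setting and reviews earlier algorithms. Section 3 contains the main analysis, Section 4 the extensions, and Section 5 the questions left open.

## 2 Games and Learning

We first fix the games and the properties of interest, and then compare existing algorithms.

### 2.1 Framework

A matrix game is played repeatedly by $n$ players, who draw their actions independently. Player $i$ receives a bounded reward whose mean, given the past and the joint action $a$, is $R_i(a)$. Stochastic games are deferred to Section 4.2.

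For a player with two actions, we identify a policy with the probability $\pi^i$ of the first action. We write $g_i$ for the expected payoff of the first action minus that of the second. This is the gradient of the player's payoff.

**Definition 1** *A two-action game is* cyclic *if each $g_i$ depends only on $\pi^{i-1}$, with indices modulo $n$. It is* regular *if, in addition, $g_i(0)\ne0$ and $g_i(1)\ne0$ for every $i$.*

Each such $g_i$ is affine. Every two-player, two-action game is cyclic. So is *$n$-player matching pennies* [4], in which each player receives $1$ for matching its predecessor and $-1$ otherwise, except for one player whose payoffs are reversed.

### 2.2 Properties

Following [1], a learner is *rational* if it learns a best response whenever the other policies converge. It is *convergent* in self-play if the policies converge when everyone uses it. We also ask that it be *payoff-based*, meaning that it observes only the state, its own action, and its own reward. WoLF-PHC is rational and payoff-based [1], so the question is convergence.

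### 2.3 Previous Algorithms

**Gradient learners.** Singh, Kearns, and Mansour [2] showed that gradient ascent can cycle in $2\times2$ games. The result we improve is the following.

**Theorem 1 (Bowling and Veloso [1, Theorem 2])** *Suppose both players of a $2\times2$ general-sum game follow their exact gradients with infinitesimal steps. Each uses the rate $\ell_{\min}$ when its strategy earns more than a fixed equilibrium strategy would, and $\ell_{\max}>\ell_{\min}$ otherwise. Then the strategies converge to a Nash equilibrium.*

Later work avoided the known equilibrium by changing the algorithm [5, 6, 7, 8]. GA-SPP [8], for example, converges with finite steps in $2\times2$ games, positive semi-definite games, and a special class of $2\times m$ games. It requires the opponent's strategy and gradient. Abdallah and Lesser [3] proposed the payoff-based learner WPL and analyzed it numerically. They describe WoLF-PHC as failing in a $2\times2$ "tricky" game. Under the schedules below, Theorem 2 shows that it converges in that game too.

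**Other learners.** AWESOME [9] is rational and convergent in all finite games, but it computes an equilibrium in advance. A form of regret testing [10] is payoff-based and converges in generic games by random search over strategies.

The closest results for incremental, payoff-based learners are due to Leslie and Collins. Their actor-critic process [11] converges in games where fictitious play does, including generic $2\times m$ games. This excludes three-player matching pennies [4]. For $n$-player matching pennies they use smoothed best responses and give every player a different time scale [12]. In Theorem 3 all players use the same rates.

Hart and Mas-Colell [13] showed that no smooth uncoupled dynamics on the policies alone makes the equilibrium linearly stable in all games near three-player matching pennies. Shamma and Arslan [14] obtained local stability by adding auxiliary state. For WoLF-PHC the average policy supplies that state, and our convergence result is global.

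## 3 Theoretical Analysis

We reduce the random process to deterministic paths, and then study those paths for two players and for $n$ players. The reduction uses standard ideas from stochastic approximation [15, 16], and we prove what we need. The quadrant picture comes from [1, 2].

### 3.1 WoLF Policy Hill-Climbing

Fix $k_0\ge2$ and $\tfrac12<\mu<\nu\le1$, and set

$$\alpha_k=(k+k_0)^{-\mu},\qquad \delta_k=(k+k_0)^{-\nu},\qquad \epsilon_k=1/\log(k+k_0).\tag{1}$$

A player with $m$ actions has rates $0<\ell_{\min}\le\ell_{\max}$. Its initial policy and its initial values $Q$ are arbitrary. On the $k$th visit to a state, WoLF-PHC [1, Table 6] does the following.

1. Draw an action $a$ uniformly with probability $\epsilon_k$, and from $\pi_k$ otherwise.
2. Set $Q(a)\leftarrow(1-\alpha_k)Q(a)+\alpha_kY_k$. In a matrix game, $Y_k$ is the reward. In a stochastic game, it is the reward plus $\gamma$ times the largest $Q$-value at the next state.
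3. Let $\bar\pi_k$ be the mean of $\pi_1,\dots,\pi_k$. Put $\ell_k=\ell_{\min}$ if $\sum_a(\pi_k(a)-\bar\pi_k(a))Q(a)>0$, and $\ell_k=\ell_{\max}$ otherwise.
4. Choose an action that maximizes $Q$. Transfer to it probability $\min\{\pi_k(a),\ell_k\delta_k/(m-1)\}$ from each other action $a$.

With two actions, write $z_k=\pi_k$ and $D_k=Q(1)-Q(2)$. The update becomes

$$z_{k+1}=\Pi\big(z_k+\delta_k\ell_k\,\phi(D_k)\big),\qquad
\ell_k=\begin{cases}\ell_{\min}&\text{if }(z_k-\bar z_k)D_k>0,\\ \ell_{\max}&\text{otherwise,}\end{cases}\tag{2}$$

where $\Pi$ projects onto $[0,1]$ and $\phi$ is the sign, with ties broken arbitrarily. We also allow *gradient steps*, $\phi(D)=D$. This gives the payoff-based version of WoLF-IGA.

Section 3.4 allows one modification, related to lazy projection [18]. With *margin* $K\ge0$, the map $\Pi$ in equation 2 projects onto $[-K,1+K]$, and the policy is $z_k$ clipped to $[0,1]$. The original algorithm has $K=0$, which we assume elsewhere. We call the endpoints of the interval *walls*.

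### 3.2 Limit Paths

We first show that the $Q$-values track the true payoffs.

**Lemma 1** *Suppose a state is visited infinitely often. Suppose player $i$'s targets $Y_k$ there are bounded and have mean $u_k(a)$ given the past and the joint action $a$. If $u_k$ is determined by the past and $u_k\to u$ almost surely, then $Q_k(a_i)-u(a_i,\pi_k^{-i})\to0$ almost surely for every action $a_i$.*

**Proof.** Let $p_k\ge\epsilon_k/m$ be the probability of playing $a_i$, and write $Q_k=Q_k(a_i)$. Let $\xi_k$ be $\mathbf 1[a_i\text{ is played}](Y_k-Q_k)$ minus its conditional mean. The $\xi_k$ are bounded martingale differences and $\sum\alpha_k^2<\infty$. So $U_k=\sum_{j\ge k}\alpha_j\xi_j$ exists and tends to zero almost surely.

Policies change by $O(\delta_k)$ per step. Hence $E_k=Q_k-u(a_i,\pi_k^{-i})+U_k$ satisfies

$$E_{k+1}=(1-\alpha_kp_k)E_k+\alpha_kp_ke_k,\qquad
|e_k|\le|U_k|+C\Big(\epsilon_k+\|u_k-u\|+\frac{\delta_k}{\alpha_k\epsilon_k}\Big).\tag{3}$$

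Since $e_k\to0$ and $\sum\alpha_kp_k=\infty$, we get $E_k\to0$. □

In a matrix game, almost every run therefore satisfies

$$D^i_k=g_i(z_k)+o(1),\tag{4}$$

where $g_i$ is evaluated at the policies given by $z_k$. Through Section 3.4 we consider one run and use only equations 2 and 4. For later use, we also allow an $o(1)$ error in the quantity $(z_k-\bar z_k)D_k$ that selects the rate.

Place step $k$ at time $t_k=\sum_{j<k}\delta_j$ and interpolate $(z_k,\bar z_k)$ linearly. A *limit path* is a locally uniform limit, on all of $\mathbb R$, of shifts of this curve by times tending to infinity. The curve is bounded and Lipschitz, so every such sequence of shifts has a convergent subsequence. In particular, every accumulation point of $z_k$ lies on a limit path.

Put $\omega=\lim 1/(k\delta_k)$, which is $0$ if $\nu<1$ and $1$ if $\nu=1$. A *swing* of player $i$ is a maximal open interval of time on which $g_i\neq0$.

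**Lemma 2** *On a limit path, $\dot{\bar z}=\omega(z-\bar z)$. During a swing, $z_i$ moves in the direction of $g_i$ with speed $\ell|\phi(g_i)|$. The swing consists of the following phases, in this order, any of which may be empty:*

- fast: *$z_i$ approaches $\bar z_i$, and $\ell=\ell_{\max}$;*
- slow: *$z_i$ is beyond $\bar z_i$, and $\ell=\ell_{\min}$;*
- resting: *$z_i$ is at the wall ahead of it, and $\ell=0$.*

**Proof.** The first claim follows from $\bar z_{k+1}-\bar z_k=(z_{k+1}-\bar z_k)/(k+1)$. On a compact part of a swing, equation 4 gives all late steps the sign of $g_i$. Thus $z_i$ is strictly monotone until it reaches the wall, where it stays.

The function $e^{\omega t}(z_i-\bar z_i)$ has derivative $e^{\omega t}\dot z_i$. So before the wall it vanishes at most once, and can only pass from the fast side to the slow side. Away from that instant, all late steps select the stated rate. Passing to the limit in equation 2 gives the speed. □

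Because limit paths are bounded, Lemma 2 has a useful consequence.

(∗) *If $|g_i|$ is bounded away from zero on $(-\infty,t]$, then player $i$ rests throughout that half-line.*

**Lemma 3** *If a limit path reaches a corner that is a strict equilibrium, then $z_k$ converges to that corner.*

**Proof.** In a small box at the corner, every $g_i$ is bounded away from zero and points toward the corner. The run enters the box at arbitrarily late steps. After a late enough entry, all its steps go toward the corner. □

When $\omega=0$, the average is constant on each limit path. The next lemma recovers its slow motion. Fix a point $z^*$ and a set of players, and write $x=z-z^*$ and $r=\bar z-z^*$ for their coordinates.

**Lemma 4** *Let $\omega=0$. Suppose that for every $r_0>0$ there is a $T$ such that all limit paths with $|r|\ge r_0$ satisfy $\int_0^T\langle r,x-r\rangle\,dt\le-1$. Then $r_k\to0$.*

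**Proof.** Fix $r_0$ and cut the run into windows of duration $T+o(1)$. A window starting at step $k$ contains $o(k)$ steps. Within it, $1/(j+1)=(1+o(1))\omega_k\delta_j$, where $\omega_k=1/(k\delta_k)\to0$. Across the window, $|r|^2$ therefore changes by

$$2\omega_k\Big(\int_{\text{window}}\langle r,x-r\rangle\,dt+o(1)\Big).$$

For large $k$ with $|r_k|\ge r_0$, this is at most $-\omega_k$. Otherwise a subsequence of windows would give a limit path violating the hypothesis. The sum of $\omega_k$ over windows diverges with the harmonic series, while the movement of $r$ within a window tends to zero. Hence $\limsup|r_k|\le r_0$. □

### 3.3 Analysis of Two Players

Our first result removes the knowledge assumptions of Theorem 1.

**Theorem 2** *In a $2\times2$ general-sum game, let each player follow equation 2, with hill-climbing or gradient steps and with its own rates. Suppose that $\ell_{\max}>\ell_{\min}$ for at least one player, and that no hill-climbing player has $g_i\equiv0$. Then the policies converge almost surely to the set of Nash equilibria. If the game is regular, they converge to a single equilibrium.*

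A regular $2\times2$ game has at most three equilibria, and the steps tend to zero. So the second claim follows from the first.

If a gradient player has $g_i\equiv0$, its coordinate is constant on every limit path. By (∗), the other player then always plays a best response. We may therefore assume that each $g_i$ has at most one zero.

Suppose a limit path passes through a point that is not an equilibrium. Some player moves strictly there, so a small shift in time gives the following.

(∗∗) *At time $0$ the path is not at an equilibrium, and both $g_1$ and $g_2$ are nonzero.*

We say that the game *rotates* if $g_1$ and $g_2$ have slopes of opposite signs and each has a zero in $[0,1]$. This does not depend on how the actions are labeled. We treat the two cases separately.

#### 3.3.1 The Game Does Not Rotate

**Lemma 5** *If the game does not rotate, then $z_k$ converges to the set of equilibria.*

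**Proof.** By Lemma 3, we may assume that no limit path reaches a strict equilibrium. It then suffices to rule out (∗∗). Relabel actions so that both gradients are positive at time $0$.

If $g_1(1)>0$ and $g_2(1)>0$, the path runs to the strict equilibrium $(1,1)$. So assume, by symmetry, that $g_2(1)\le0$. Then $g_2$ is decreasing, it has a zero in $[0,1]$, and $z_1(0)<1$.

If $g_1(0)\le0$, the game would rotate. Hence both gradients are positive on the box $[0,z_1(0)]\times[0,z_2(0)]$. The path lies in this box at all negative times, so (∗) gives $z_1(0)=1$. This is a contradiction. □

#### 3.3.2 The Game Rotates

Let player 1 have $\ell_{\max}>\ell_{\min}$. Take coordinates $(x,y)$ with origin at the *center*, where both gradients vanish. After relabeling actions, $g_1=c_1y$ and $g_2=-c_2x$ with $c_1,c_2>0$. Let $r$ be player 1's average in these coordinates.

A player is *inbound* if its gradient and its coordinate have opposite signs, and *outbound* if they have the same sign. Each open quadrant has one player of each kind.

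**Lemma 6** *If a limit path meets an open quadrant, then the center is interior to the square. The path visits the quadrants in cyclic order, crossing the axes at times $\dots<s_{-1}<s_0<s_1<\cdots$.*

**Proof.** Follow the path backward within the quadrant. The inbound coordinate stays bounded away from zero. If this lasted forever, (∗) would make the outbound player rest. A second use of (∗) would make the inbound player rest, which is impossible in this quadrant.

So the path entered at a finite time, with the outbound coordinate zero and the other nonzero. By Lemma 2, the zero coordinate is strictly monotone near that time. The path therefore came from the preceding open quadrant. Repeating this shows that all four quadrants meet the square.

Going forward, the outbound coordinate stays bounded away from zero, so the inbound coordinate crosses zero in finite time. □

This rules out (∗∗) when the center is on the boundary. From now on it is interior. Call a limit path *nontrivial* if it is not always at the center. Such a path meets an open quadrant, and we must show that none exists.

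We will use one bound on durations. While $|x|\ge c>0$, the coordinate $y$ reaches its wall in bounded time. After that, $x$ approaches zero at a speed bounded below. The same holds with the roles exchanged. So an interval on which $|x|\ge c$, or one on which $|y|\ge c$, has length at most some $\Theta(c)$ that does not depend on the path.

Call a swing of player 1 *$\beta$-split* if it covers distance at least $\beta$ in each of its fast and slow phases. The key point of the next lemma is that the rate never increases during a swing, wherever the average happens to be.

**Lemma 7** *On a nontrivial limit path, the crossing points with $j\le0$ are bounded away from the center, and the durations $s_{j+1}-s_j$ with $j\le0$ are bounded. For each $\beta>0$, at most $N(\beta)$ swings are $\beta$-split, where $N(\beta)$ does not depend on the path.*

**Proof.** Let $f_1(y)=|\phi_1(c_1y)|$ and $f_2(x)=|\phi_2(c_2x)|$. Define the *heights* of the two players as $\int_0^{|x|}f_2$ and $\int_0^{|y|}f_1$. In the clock $d\tau=f_1(y)f_2(x)\,dt$, each height changes at a speed equal to that player's current rate $\ell$.

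Let $\tau_j$ be the $\tau$-length of $(s_j,s_{j+1})$, and let $A_j$ be the nonzero height at $s_j$. The player with this height has $(s_j,s_{j+2})$ as a swing. It is inbound before $s_{j+1}$ and outbound afterward. Let $\ell_j^{\rm in}$ and $\ell_j^{\rm out}$ be its $\tau$-average rates on these two parts. Then

$$A_j=\ell_j^{\rm in}\tau_j,\qquad A_{j+2}=\ell_j^{\rm out}\tau_{j+1}.$$

An inbound player never rests, so $\ell_j^{\rm in}$ lies between that player's two rates. Lemma 2 gives $\ell_j^{\rm out}\le\ell_j^{\rm in}$. Setting $W_j=A_jA_{j+1}/\tau_j$, we obtain

$$W_{j+1}=\ell_j^{\rm out}A_{j+1}\le\ell_j^{\rm in}A_{j+1}=W_j.\tag{5}$$

Thus $W_j$ is nonincreasing and comparable to $A_{j+1}$. Both $W_j$ and $\tau_j$ are bounded above, uniformly over paths.

For $j\le0$, it follows that $A_j$ and $\tau_j$ are bounded below. Split $(s_j,s_{j+1})$ into halves of equal $\tau$-length. The inbound height is bounded below on the first half, and the outbound height on the second. Each half therefore has bounded duration.

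Now let $(s_j,s_{j+2})$ be $\beta$-split. Its fast and slow phases have $\tau$-lengths bounded below in terms of $\beta$. There is therefore a $c=c(\beta)>0$ for which one of the following holds.

- The fast phase ends by $s_{j+1}$. Then $\ell_j^{\rm out}\le\ell_{\min}$ and $\ell_j^{\rm in}\ge\ell_{\min}+c$.
- The fast phase ends later. Then $\ell_j^{\rm in}=\ell_{\max}$ and $\ell_j^{\rm out}\le\ell_{\max}-c$.

In both cases $W_{j+1}\le(1-c/\ell_{\max})W_j$. Also, one end of the swing is at distance at least $\beta$ from zero. So $\max(A_j,A_{j+2})$, and hence $W_{j-1}$, is bounded below in terms of $\beta$. Only boundedly many such contractions can occur. □

In particular $s_j\to-\infty$ as $j\to-\infty$. This holds starting from any time at which the path is off the center, so a single sequence of swings covers all such times.

**Lemma 8** *There is no nontrivial limit path.*

**Proof.** *Case $\omega=0$.* We check the hypothesis of Lemma 4 for player 1 alone. By symmetry, consider a limit path with $r\ge r_0$, and let $\beta\le r_0$.

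A swing on which $x$ exceeds $r+\beta$ covers both $[0,r]$ and $[r,r+\beta]$, so it is $\beta$-split. Hence $x>r+\beta$ for a total time of at most $N(\beta)\Theta(r_0)$.

On the other hand, every interval of length $T_1=\Theta(r_0/2)+1$ contains a time with $|x|<r_0/2$. Since $x$ is Lipschitz, it contains a subinterval of length $c(r_0)>0$ on which $x-r\le-r_0/4$. Therefore

$$\int_0^T(x-r)\,dt\le\beta T+N(\beta)\Theta(r_0)-\lfloor T/T_1\rfloor\,c(r_0)\,r_0/4 .$$

Choosing $\beta$ small and then $T$ large makes this at most $-1/r_0$. By Lemma 4, every limit path has $r=0$. On a nontrivial path, Lemma 7 would then make all early swings $\beta$-split for one fixed $\beta$, contradicting the bound $N(\beta)$.

*Case $\omega=1$.* Take a nontrivial path and put $w=x-r$. Then $\dot r=w$ and $(e^tw)'=e^t\dot x$. By Lemma 7, the early swings of player 1 cover distance at least some $L>0$ and last at most some $T$. Put $\beta_0=Le^{-T}/2$, and fix $0<\beta<\beta_0$.

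A swing on whose closure $w$ takes both values $\pm\beta$ is $\beta e^{-T}$-split. So this happens on no sufficiently early swing, and we consider only such swings.

Suppose an upward swing starts with $w\ge-\beta$. Since $(e^tw)'=e^t\dot x$, it keeps $w\ge-\beta$ and ends with $w\ge2\beta_0-\beta>\beta_0$. The following downward swing must then also keep $w\ge-\beta$, and the pattern repeats. If instead an upward swing starts with $w<-\beta$, it ends with $w\le\beta$. The mirror-image pattern then begins with the next swing.

So, up to a change of sign, there are arbitrarily long intervals on which $w\ge-\beta$ and on which $w$ reaches $\beta_0$ at least once per time $2T$. The function $w$ is Lipschitz. For small enough $\beta$, its integral over these intervals therefore grows linearly with their length. But this integral is the change in $r$, which is at most one. □

Lemmas 5, 6, and 8 together prove Theorem 2.

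### 3.4 Analysis of $n$ Players

We now take a regular cyclic game. All players use hill-climbing with the same rates and the same margin $K$. Put $\kappa=\ell_{\max}/\ell_{\min}$.

If every $g_{i+1}$ has a zero $z_i^*\in(0,1)$, let $\Delta=\max_i|z_i^*-\tfrac12|$. Otherwise let $\Delta=0$. For $\kappa>n-1$, define

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad M=\frac{n^3\kappa^2}{\kappa-n+1},\qquad \eta=\frac{\rho}{256\,nM^2}.$$

**Theorem 3** *Let $n\ge2$, $\kappa>n-1$, and $\nu<1$. In every regular cyclic $n$-player game with $\Delta\le\eta(1+2K)$, the policies converge almost surely to a Nash equilibrium. In particular:*

*(a) unmodified WoLF-PHC converges in $n$-player matching pennies, and in every regular cyclic game with $\Delta\le\eta$;*

*(b) with margin $K\ge1/(4\eta)$, a bound independent of the payoffs, it converges in every regular cyclic game.*

If some $g_i$ has no zero, player $i$ settles on a pure action. By regularity its successors do so in turn, and the limit is an equilibrium. So assume that $z^*$ exists, and put $x=z-z^*$ and $r=\bar z-z^*$. On each limit path $r$ is constant. Rescale time so that the slow speed is $1$ and the fast speed is $\kappa$. Let $B=1+2K$.

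If all players are ever outbound on a limit path, the path runs to a strict equilibrium and Lemma 3 applies. We may therefore assume that *whenever all coordinates are nonzero, some player is inbound.*

An *excursion* of player $i$ is a maximal open interval on which $x_i\ne0$. The excursions of player $i-1$ are exactly the swings of player $i$.

**Lemma 9** *During an excursion of any player, each coordinate has at most $n-1$ zeros. Every excursion lasts at most $nB$.*

**Proof.** Consider an excursion of player $j$. If $x_{i-1}$ has $q$ zeros in it, they cut it into $q+1$ pieces. On each piece, including its endpoints, $x_i$ vanishes at most once. Induction from $j$ around the cycle proves the first claim.

Within time $B$ player $j+1$ rests, within $2B$ player $j+2$ rests, and so on. If the excursion lasted longer than $nB$, all players would be resting, and hence outbound. □

#### 3.4.1 The Averages Bound the Policies

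The threshold arises because one fast inbound player must outweigh $n-1$ slow outbound players. Counting players of each kind is a familiar device for cyclic feedback systems [17].

**Lemma 10** *On every limit path, $\sum_i|x_i(t)|\le M|r|$ for all $t$.*

**Proof.** Let $V=\sum_i|x_i|$ and $V^*=\sup_tV(t)$. An inbound player is fast and an outbound player is not, unless $x_i$ lies between $0$ and $r_i$. So at almost every time when all coordinates are nonzero,

$$\dot V\le-(\kappa-n+1)+\kappa\,\#\{i: x_i\text{ is strictly between }0\text{ and }r_i\}.$$

Fix $t$ with $V(t)>0$. Some $|x_j(t)|$ is at least $V(t)/n$, so $x_j\neq0$ on the preceding open interval of length $V(t)/(n\kappa)$. By Lemma 9, each player has at most $n$ swings there. In each swing, player $i$ spends time at most $|r_i|$ strictly between $0$ and $r_i$. Integrating gives

$$V(t)\le V^*-\frac{\kappa-n+1}{n\kappa}V(t)+n\kappa\sum_i|r_i|.$$

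Letting $V(t)$ approach $V^*$ proves the lemma. □

#### 3.4.2 The Averages Converge

We now compare one player's excursion with the simultaneous swing of its successor. The resulting inequalities telescope around the cycle.

**Lemma 11** *There is a constant $C$ such that every limit path satisfies, for all $T>0$,*

$$\int_0^T\langle r,x-r\rangle\,dt\le-\tfrac14|r|^2T+C.$$

**Proof.** Put $\lambda=1+1/\kappa$ and $b=B/2+\Delta\le B$. Every wall is at a distance between $b-2\Delta$ and $b$ from zero. Define the Huber function and its integral,

$$h(u)=\begin{cases}u^2&|u|\le b,\\2b|u|-b^2&|u|>b,\end{cases}\qquad F(s)=\int_0^sh .$$

The function $F$ is convex on $[0,\infty)$. Also $|h'|\le2b$, and $h(u-v)\le h(u)-vh'(u)+v^2$.

If player $i$ has been resting for time $e$ in its current swing, put $\tilde x_i=\operatorname{sgn}(x_i)(b+e/\lambda)$. At all other times put $e=0$ and $\tilde x_i=x_i$. By Lemma 9, $\tilde x_i$ is uniformly bounded.

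Fix an excursion $J$ of player $i-1$, of duration $S$.

*The excursion.* Let $u=|x_{i-1}|+e/\lambda$, where $e$ is that player's resting time. Every level below the maximum of $|x_{i-1}|$ on $J$ is passed in both directions. With at most one exceptional level, one direction is fast and the other slow. Levels beyond the wall are passed by $u$ at speed $1/\lambda$.

So $u$ spends time at least $\lambda$ per unit length throughout its range. The time with $u\le v$ is thus at least $\min(\lambda v,S)$, which gives $\int_Jh(u)\,dt\le\int_0^Sh(s/\lambda)\,ds$. Since $|\tilde x_{i-1}|\le u+2\Delta$,

$$\int_Jh(\tilde x_{i-1})\,dt\le\lambda F(S/\lambda)+4b\Delta S.\tag{6}$$

*The swing.* The interval $J$ is a swing of player $i$. Define two weights according to its phase.

| | fast | slow | resting |
|---|---|---|---|
| $v_1$ | $\kappa/2$ | $1/2$ | $1/\lambda$ |
| $v_2$ | $0$ | $1$ | $1/\lambda$ |

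In each phase one checks that

$$(1-\rho)v_1+\rho v_2=\frac1\lambda,\qquad \lambda v_2=1+\frac1\kappa\frac{d}{dt}|x_i-r_i|.\tag{7}$$

The image of the measure $v_1\,dt$ under $|\tilde x_i|$ has density at most one. Indeed, each level below $b$ is met at most twice, with density $\tfrac12$ each time. Each level above $b$ is met at most once, with density one.

The image of $v_2\,dt$ under $|\tilde x_i-r_i|$ also has density at most one. This is because $|\tilde x_i-r_i|$ is increasing through the slow and resting phases, with derivative $v_2$ in each.

A measure on $[0,\infty)$ with mass $s$ and density at most one gives $h$ an integral of at least $F(s)$. By equation 7 and convexity,

$$\begin{aligned}
\lambda F(S/\lambda)&\le\lambda(1-\rho)F\Big(\int_Jv_1\,dt\Big)+\lambda\rho F\Big(\int_Jv_2\,dt\Big)\\
&\le\lambda\int_J\big[(1-\rho)h(\tilde x_i)v_1+\rho\,h(\tilde x_i-r_i)v_2\big]dt\\
&\le\int_Jh(\tilde x_i)\,dt+\rho\int_J\big(r_i^2-r_ih'(\tilde x_i)\big)\lambda v_2\,dt .
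\end{aligned}$$

We have $h'(\tilde x_i)=2x_i$ except while resting. There the two differ by at most $4\Delta$, and $\lambda v_2=1$. Also $|r_i|\le b$. Let $G_i$ be a primitive of $\xi\mapsto\kappa^{-1}(r_i^2-2r_i\xi)\operatorname{sgn}(\xi-r_i)$. Using inequality 6 and the second identity in equation 7, we get

$$\int_Jh(\tilde x_{i-1})\,dt\le\int_J\Big[h(\tilde x_i)+\rho\,(r_i^2-2r_ix_i)+\rho\frac{d}{dt}G_i(x_i)+8b\Delta\Big]dt.\tag{8}$$

*The sum.* Outside the excursions of player $i-1$, Lemma 9 shows that the whole vector $x$ is zero, except at countably many times. Almost everywhere on that set $\dot x_i=0$, so the left integrand of inequality 8 is zero and the right integrand is nonnegative.

Sum inequality 8 over the excursions contained in $[0,T]$. At most two others meet $[0,T]$, and they contribute a bounded amount. The integral of $\frac{d}{dt}G_i(x_i)$ over $[0,T]$ is also bounded. Thus

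$$\int_0^Th(\tilde x_{i-1})\,dt\le\int_0^Th(\tilde x_i)\,dt+\rho\int_0^T(r_i^2-2r_ix_i)\,dt+8b\Delta T+C',$$

with $C'$ independent of the path and of $T$. When we sum over $i$, the terms in $h$ cancel. What remains is

$$\int_0^T\langle r,x-r\rangle\,dt\le\Big(-\frac{|r|^2}{2}+\frac{4nb\Delta}{\rho}\Big)T+C.$$

The terms in $\Delta$ came only from resting, so they can be omitted if the path never touches a wall. If it does touch one, Lemma 10 gives $|r|\ge(b-2\Delta)/M\ge B/(4M)$. In that case

$$\frac{4nb\Delta}{\rho}\le\frac{4n\eta B^2}{\rho}=\frac{B^2}{64M^2}\le\frac{|r|^2}{4}.$$

The claim follows in both cases. □

Lemmas 4 and 11 give $r_k\to0$. By Lemma 10, every limit path then has $x\equiv0$. So the policies converge to the equilibrium $z^*$, and Theorem 3 is proved.

### 3.5 The Threshold Is Sharp

Below the threshold, no other definition of winning can help.

**Theorem 4** *Let $1\le\kappa<n-1$. In $n$-player matching pennies, start all players at the same pure action. With probability tending to one as $k_0\to\infty$, the policies of WoLF-PHC do not converge. The same holds for every rule that selects rates in $[\ell_{\min},\ell_{\max}]$.*

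**Proof.** Use the coordinates and clock of Section 3.4, with $K=0$. Put $\theta=1/(4(n-1))$, so that $\kappa\theta<\tfrac14$. Choose $0<\zeta<\kappa\theta$ with $\tfrac14-(1+3\kappa)\zeta\ge\kappa\theta$.

For large $k_0$, every step moves a coordinate by at most $\zeta$. Let $k_1$ be the first step after time $1/(8\kappa)$. At that step all $|x_i|\ge\tfrac14$, and exactly one player is inbound.

Equation 3 gives

$$|E_k|\le|E_1|\exp\Big(-\sum_{j<k}\alpha_jp_j\Big)+\sup_j|e_j|.$$

As $k_0\to\infty$, Doob's inequality shows that $\sup_j|U_j|$, and hence $\sup_j|e_j|$, tends to zero in probability. Also $\sum_{j<k_1}\alpha_jp_j\to\infty$, because $\inf_j\alpha_j\epsilon_j/\delta_j\to\infty$. So with probability tending to one, from step $k_1$ on, player $i$ steps in the direction of $g_i$ whenever $|x_{i-1}|\ge\zeta$. We work on this event.

A *round of player $i$* starts when all $|x_j|\ge\zeta$, only player $i$ is inbound, and $|x_i|\ge\kappa\theta$. It ends when $x_i$ reaches distance at least $\zeta$ on the other side of zero, so it lasts at least $\theta$. A round starts at $k_1$. We show by induction that each round of player $i$ is immediately followed by a round of player $i+1$.

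As long as $x_{i+1}$ stays at distance at least $\zeta$ on its own side, players $i+2,\dots,i-1$ step outward and $x_i$ moves monotonically. Player $i$ needs time at least $\theta-\zeta$ to enter the band $|x_i|<\zeta$, and it spends at most $3\zeta$ inside.

Up to that entry, player $i+1$ has stepped outward either since $k_1$, or through $n-2$ complete rounds and this part of the current one. Its distance from zero is therefore at least $(n-1)\theta-\zeta=\tfrac14-\zeta$. It loses at most $3\kappa\zeta$ while $x_i$ is in the band, so it stays at distance at least $\kappa\theta>\zeta$. This completes the induction.

Every coordinate thus exceeds $\zeta$ and falls below $-\zeta$ infinitely often. □

For three players the threshold is $2$. Bowling and Veloso [1, Section 5.4] observed convergence at ratio $3$ and failure at ratio $2$, and suggested that the cause is the delay around the cycle. Their schedules differ from equation 1, but Theorems 3 and 4 give that explanation a quantitative form.

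## 4 More General Games

The proof of Theorem 2 tolerates arbitrary vanishing errors. It therefore applies whenever a larger learning problem becomes a $2\times2$ game in the limit.

### 4.1 More Actions

Let player 1 have two actions and player 2 have $m$. Call the game *nondegenerate* if both of the following hold.

- Player 1 is not indifferent against any pure action.
- Player 2 has one best response to each pure action, and at most two pure best responses to each mixed strategy.

The strategies with two best responses then cut $[0,1]$ into finitely many *cells*. Let $L$ be the length of the shortest cell.

**Corollary 1** *In a nondegenerate $2\times m$ game, let both players use WoLF-PHC, with $\ell_{\max}>\ell_{\min}$ for at least one of them. If $8(m-1)\ell^1_{\max}\le L\,\ell^2_{\min}$, then the policies converge almost surely to a Nash equilibrium.*

**Proof.** Suppose that at a late step player 1 is within $L/4$ of the midpoint of a cell. During the preceding time $(m-1)/\ell^2_{\min}$, it stayed at least $L/8-o(1)$ from the ends of that cell. By Lemma 1, player 2's greedy action throughout was the best response for the cell. This is long enough for all other actions to reach probability zero. So player 1 steps in a direction that depends only on the cell.

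Each midpoint is therefore crossed only finitely often. Player 1 eventually stays in a closed interval $I$ with no midpoint in its interior. At most two actions of player 2 are best responses on $I$. The others eventually are never greedy and have probability zero.

If one action remains, player 1 converges to its best response to that action. This response lies in $I$, so the limit is an equilibrium.

If two remain, they define a regular $2\times2$ subgame. Player 2 follows equation 2 with its rates divided by $m-1$. The average probabilities of the discarded actions tend to zero, so they add only an $o(1)$ error to its test for winning. The proof of Theorem 2 gives convergence to an equilibrium of the subgame. Player 1's limit lies in $I$, so this is an equilibrium of the whole game. □

### 4.2 More States

Consider a two-player general-sum stochastic game with finitely many states and two actions per player in each. It has *finite horizon* if the states can be ordered so that every transition goes to a later state or ends the episode. The value after the end is zero. Episodes restart from a fixed state, from which we assume every state is reachable. The index $k$ in equation 1 counts visits to the current state.

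**Corollary 2** *Fix the transitions of such a finite-horizon game and a discount factor $\gamma\in[0,1]$. Let both players use WoLF-PHC, with $\ell_{\max}>\ell_{\min}$ for at least one of them. For Lebesgue-almost every choice of mean rewards, the policies converge almost surely to a Markov perfect equilibrium.*

**Proof.** Given values $v_i$ at later states, the stage game at state $s$ has payoffs

$$u_i(a)=R_i(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v_i(s').\tag{9}$$

Suppose that backward induction produces only regular stage games after $s$, whichever equilibria are selected. Then finitely many vectors $v$ can arise. For each of them, regularity at $s$ fails only on finitely many hyperplanes of rewards at $s$. By induction and Fubini's theorem, for almost all rewards every stage game that can arise is regular.

At the $k$th visit to a state, each joint action has probability at least $\epsilon_k^2/4$. Since $\sum\epsilon_k^2=\infty$, the conditional Borel–Cantelli lemma shows that every state is visited infinitely often.

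Now work backward through the states. Suppose that at all states after $s$ the policies converge to a Markov perfect equilibrium, and that $\max_aQ_i(s',a)$ converges to its value $v_i(s')$. The targets at $s$ are bounded, and their conditional means converge to equation 9. Lemma 1, which allows a random limit, gives equation 4 for this regular stage game.

By the proof of Theorem 2, the policies at $s$ converge to one of its equilibria. By Lemma 1 again, $\max_aQ_i(s,a)$ converges to the corresponding value. This completes the induction. □

## 5 Conclusion

The WoLF principle does not need a known equilibrium. With the player's own average as benchmark, it converges from sampled rewards in two-player, two-action games under the same condition on the rates as WoLF-IGA. That condition is the case $n=2$ of the sharp threshold $\ell_{\max}/\ell_{\min}>n-1$ for cyclic games.

The results have limits. They are asymptotic, and they require values to be learned faster than policies. In $2\times2$ games that are not regular, we obtain convergence to the equilibrium set rather than to a point. For $n\ge3$ we do not decide the ratio $n-1$ itself. We also cover cyclic games with a far from uniform mixed equilibrium only by using a margin, and our bound on that margin is very large.

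Two directions seem most useful for further work. One is to treat games in which a player's gradient depends on several others, where swings no longer coincide with a single player's excursions. The other is to treat stochastic games with recurrent states, where backward induction is unavailable.
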